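\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\VV}{\mathcal{V}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}

\title{\bf Exact connectivity thresholds for strong minima of\\ low-rank matrix completion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We determine how well connected a sampling pattern must be for the low-rank solutions of nuclear norm regularized matrix completion to be strong minimizers for almost every observation. Let $r\ge 2$. If the bipartite graph of observed entries is $r(r-1)$-connected, then for almost every observation any solution of rank at most $r$ is the only solution, is strong, and is nondegenerate. For solutions already known to be nondegenerate, connectivity $\lfloor r^2/4\rfloor$ is enough. Both numbers are optimal for every $r$. No incoherence, random sampling or bound on the noise is assumed. The proof rests on a non-crossing rule for sparse positive semidefinite matrices.}
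\end{quote}

\section{Introduction}

A minimizer is \emph{strong} when the cost grows at least quadratically around it. In a convex problem this forces the solution to be unique, and it underlies stability estimates and the linear convergence of first order methods \cite{BS00,ZS17}. We study this property for the \emph{matrix completion problem}
\begin{equation}\label{LS}
\min_{X\in\R^{n_1\times n_2}}\quad \frac12\|\Phi X-M\|^2+\mu\|X\|_*,
\end{equation}
where $\Phi X=(X_{ij})_{(i,j)\in\Omega}$ lists the entries of $X$ in a fixed pattern $\Omega$, $M\in\R^\Omega$ is the observation, and $\mu>0$. This is the standard convex estimator of a low-rank matrix from noisy entries \cite{CP10,MHT10}.

Uniqueness and strong minima can be tested at any given solution \cite{FNP23,FNP24,HP23}. Let $X$ be a solution of rank $r$ with compact SVD $U_I\Sigma V_I^T$ that satisfies the Nondegeneracy Condition (strict complementarity). Fadili, Nghia and Phan \cite[Corollary~4.4]{FNP23} show that $X$ is strong exactly when the \emph{Strict Restricted Injectivity}
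\begin{equation}\label{SRI}
\Ker\Phi\cap U_I\Sy^rV_I^T=\{0\}
\end{equation}
holds. They point out that \eqref{SRI} can be expected to hold, because the second subspace has only $\frac12r(r+1)$ dimensions.

For entry sampling, the classical genericity theorems do not justify this expectation. They perturb the linear operator \cite{AHO97,T13} or tilt the cost in all directions \cite{DIL16}. In \eqref{LS} the operator is fixed and very special, and a change of $M$ never tilts the cost along $\Ker\Phi$, which is where uniqueness can fail. Nondegeneracy results specific to completion, such as \cite{DU21}, use noiseless incoherent data and random patterns. This leaves two questions. 1.~Which condition on a deterministic pattern makes \eqref{SRI} hold at nondegenerate solutions for almost every $M$? 2.~Can the Nondegeneracy Condition be dropped, so that the rank of a computed solution alone shows that it is strong?

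{\bf Our contribution.} We answer both questions in terms of the vertex connectivity of the bipartite graph $G_\Omega$ whose vertices are the rows and columns and whose edges are the observed entries. For solutions of rank at most $r$, where $r\ge2$, the exact thresholds are
\[
\lfloor r^2/4\rfloor\quad\mbox{for the first question}\qquad\mbox{and}\qquad r(r-1)\quad\mbox{for the second.}
\]
Corollary~\ref{Cor} shows that these connectivities suffice. Theorem~\ref{Tight} shows that with one unit less, uniqueness can fail on an open set of observations. For instance, on a $6$-connected pattern of any size, and under any noise that has a density, almost surely every solution of rank three is strong. For $5$-connected patterns this is false.

The main step is taken in Section~3. By the non-crossing rule of von Neumann and Wigner \cite{NW29}, corank $p$ imposes $\frac12p(p+1)$ conditions on a symmetric matrix. It may impose far fewer on a sparse one. Theorem~\ref{NC} shows that on positive semidefinite matrices supported on a triangle-free $\lfloor q^2/4\rfloor$-connected graph it imposes at least $\frac12p(\min\{p,q\}+1)$ conditions. The range $p>q$ is essential for the second question, because a solution of small rank may lie in a face of solutions of much larger rank.

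The closest earlier results come from rigidity theory, whose relevance to completion was observed in \cite{SC10}. Vill\'anyi \cite{V23} proved the conjecture of Lov\'asz and Yemini \cite{LY82} that $d(d+1)$-connected graphs are rigid in $\R^d$, and showed that they are even globally rigid. Related conditions for bipartite rigidity and completability are given in \cite{GJJV25}. Our second threshold is the same number with $d=r-1$, and its lower bound adapts the example of \cite{LY82}. Those theorems, however, compare a generic configuration with others of the same dimension. The factors of a solution of \eqref{LS} are not known to be generic, and competing solutions may have any rank. Our proof uses none of these theorems.

\section{Preliminaries}

We write $\|Y\|$ for the spectral norm of a matrix, and $\Sy^p$, $\Sy^p_+$ for the symmetric and the positive semidefinite $p\times p$ matrices. Let $m=|\Omega|$. The subspace $\Img\Phi^*$ consists of the matrices supported on $\Omega$. Our positive results hold for the more general problem
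\begin{equation}\label{P}
\min_{X\in\R^{n_1\times n_2}}\quad \varphi(X)=h(\Phi X-M)+\mu\|X\|_*,
\end{equation}
where $h:\R^\Omega\to\R$ is twice continuously differentiable with positive definite Hessian everywhere. A solution $X$ is \emph{strong} if there is $c>0$ with $\varphi(X')\ge\varphi(X)+c\|X'-X\|_F^2$ for all $X'$ near $X$. A matrix $X$ solves \eqref{P} if and only if
\begin{equation}\label{Opt}
Y:=-\mu^{-1}\Phi^*\nabla h(\Phi X-M)\in\partial\|X\|_*.
\end{equation}
As $h$ is strictly convex, all solutions have the same $\Phi X$, and so the same \emph{dual certificate} $Y$.

For $\|Y\|\le1$, let $p(Y)$ be the number of singular values of $Y$ equal to $1$. The next lemma is due to \cite{W92,ZS17}; see also \cite[Lemma~4.1 and Remark~4.3]{FNP23}.

\begin{Lemma}[Faces of the nuclear norm]\label{Face}
Let $\|Y\|\le 1$ and $p=p(Y)$. Let the columns of $V\in\R^{n_2\times p}$ be an orthonormal basis of $\Ker(I-Y^TY)$, and set $U=YV$. Then $Y\in\partial\|X\|_*$ if and only if $X\in U\Sy^p_+V^T$. For such $X$, the Nondegeneracy Condition $Y\in\ri\partial\|X\|_*$ holds if and only if $\rank X=p$. In that case the subspace $U_I\Sy^rV_I^T$ in \eqref{SRI} equals $U\Sy^pV^T$.
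\end{Lemma}

\begin{Definition}[Regular solutions]
A pair $(X,Y)$ with $Y\in\partial\|X\|_*$ is \emph{regular} if $\rank X=p(Y)$ and $\Phi$ is injective on $U\Sy^{p(Y)}V^T$. A solution of \eqref{P} is \emph{regular} if it forms a regular pair with its dual certificate.
\end{Definition}

Thus a regular solution satisfies both the Nondegeneracy Condition and \eqref{SRI}. By \cite[Corollary~4.4]{FNP23} it is strong, and by convexity it is the only solution.

We use the following facts on semialgebraic sets \cite{BCR98}. If $f$ is a semialgebraic map on $\mathcal A$, then $\dim f(\mathcal A)\le\dim\mathcal A$. If its fibers have dimension at most $k$, then $\dim\mathcal A\le\dim f(\mathcal A)+k$. A semialgebraic set of dimension less than $m$ is a finite union of $C^1$ manifolds of dimension less than $m$, so its image under a $C^1$ map into $\R^m$ is Lebesgue null. For $r\le p$, the matrices in $\Sy^p_+$ of rank at most $r$ form a set of dimension $pr-\binom r2$.

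Graphs are finite and simple. A graph is \emph{$\kappa$-connected} if it has more than $\kappa$ vertices and stays connected whenever fewer than $\kappa$ vertices are deleted. Each vertex then has at least $\kappa$ neighbors.

\section{A non-crossing rule for sparse positive semidefinite matrices}

In this section $G$ is a graph with vertex set $\VV$, $n$ vertices and $m$ edges. Let $\mathcal Q_p(G)$ be the set of $Q\in\Sy^n_+$ of corank $p$ such that $Q_{uv}=0$ whenever $u,v$ are distinct and nonadjacent. It lies in a space of dimension $n+m$. Entries on edges are allowed to vanish.

\subsection{Reduction to a problem on flags}

\begin{Definition}[Weight of a flag]
Let $(x_v)_{v\in\VV}$ be vectors spanning $\R^p$, and set
\[
N_v=\spn\{x_u\mid u=v\mbox{ or $u$ is adjacent to $v$}\}.
\]
A \emph{flag} is a chain of subspaces $\{0\}=L_0\subset L_1\subset\dots\subset L_p=\R^p$ with $\dim L_k=k$. The \emph{level} $\lambda(v)$ is the least $k$ with $x_v\in L_k$. The \emph{weight} of the flag is
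\[
w=\sum_{v\in\VV}\dim\big((N_v+L_{\lambda(v)})/L_{\lambda(v)}\big).
\]
\end{Definition}

For $Q\in\mathcal Q_p(G)$ we take the $x_v$ to be the rows of a matrix $P$ whose columns are a basis of $\Ker Q$. This is the null space representation of $Q$; see \cite{LV14} for its role in semidefinite completion. The proof below builds $Q$ one vertex at a time, as Lov\'asz, Saks and Schrijver \cite{LSS89} do for orthogonal representations.

\begin{Lemma}[Weight bounds codimension]\label{Dim}
If the null space representation of every $Q\in\mathcal Q_p(G)$ has a flag of weight at least $\omega$, then $\dim\mathcal Q_p(G)\le n+m-p-\omega$.
\end{Lemma}

\begin{proof}
Given $Q$ and an ordering $v_1,\dots,v_n$ of $\VV$, set $S_0=\{0\}$ and
\[
S_i=\spn\{x_{v_1},\dots,x_{v_i}\},\qquad a_i=\dim\big((N_{v_i}+S_i)/S_i\big),\qquad b_i=\dim(S_i/S_{i-1}).
\]
The numbers $a_i,b_i$ do not depend on the choice of $P$, and $\sum b_i=p$. If the vertices are ordered by their levels in a flag of weight at least $\omega$, then $S_i\subset L_{\lambda(v_i)}$, so $\sum a_i\ge\omega$. Hence $\mathcal Q_p(G)$ is covered by finitely many semialgebraic sets $\mathcal A$, each defined by fixing an ordering and the numbers $a_i,b_i$, with $\sum a_i\geq\omega$.

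Fix such a set. For $Q\in\mathcal A$ let $Q^{(i)}$ be the principal submatrix on $v_{i+1},\dots,v_n$. For a vector $z$ indexed by these vertices, let $\hat z$ be its extension by zeros. Since $Q\succeq0$,
\begin{equation}\label{Ker}
Q^{(i)}z=0\iff \hat z^TQ\hat z=0\iff Q\hat z=0\iff \hat z=P\alpha\ \mbox{ for some }\alpha\in S_i^\perp.
\end{equation}
The matrix $Q^{(i-1)}$ arises by bordering $Q^{(i)}$ with a diagonal entry $\delta$ and a vector $y$. This vector is supported on the neighbors of $v_i$ that come after $v_i$; let $m_i$ be their number. By \eqref{Ker}, $y$ is orthogonal to $\Ker Q^{(i)}$, and the restriction of $\Ker Q^{(i)}$ to these neighbors has dimension $a_i$. So $y$ lies in a subspace of dimension $m_i-a_i$ determined by $Q^{(i)}$.

If $b_i=1$, then by \eqref{Ker} the kernel of $Q^{(i-1)}$ contains a vector $(1,z)$. Hence $y=-Q^{(i)}z$ and $\delta=-y^Tz=y^T(Q^{(i)})^\dagger y$, so $\delta$ is determined by $y$ and $Q^{(i)}$.

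It follows that, as $Q$ ranges over $\mathcal A$, the map $Q^{(i-1)}\mapsto Q^{(i)}$ has fibers of dimension at most $1+m_i-a_i-b_i$. Summing over $i$ gives $\dim\mathcal A\le n+m-\omega-p$.
\end{proof}

\subsection{Flags of large weight in highly connected graphs}

\begin{Lemma}[Separators]\label{Sep}
Let $G$ be $\kappa$-connected, and let $R,B\subset\VV$ be disjoint sets with $R\cup B\ne\VV$ or $|R|\ge\kappa$. Suppose that some vertex of $B$ has all its neighbors in $R\cup B$. Then the set
\[
S=\{v\in R\mid v\mbox{ has a neighbor in }B\}\cup\{v\in B\mid v\mbox{ has a neighbor outside }R\cup B\}
\]
has at least $\kappa$ elements.
\end{Lemma}

\begin{proof}
The set $B\setminus S$ is nonempty, and its neighbors lie in $B\cup S$. If $B\cup S\neq\VV$, deleting $S$ disconnects $G$. Otherwise $R\cup B=\VV$ and $R\subset S$, so $|S|\ge|R|\ge\kappa$.
\end{proof}

The next proposition is the core of the paper. The vectors in it are arbitrary and may vanish or repeat.

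\begin{Proposition}[Existence of a heavy flag]\label{Flag}
Let $q\ge2$ be an integer and $\kappa=\lfloor q^2/4\rfloor$. Let $G$ be triangle-free and $\kappa$-connected, and let $(x_v)_{v\in\VV}$ span $\R^p$. Then some flag has weight $w$ with
\[
2w\ge p\,(\min\{p,q\}-1).
\]
\end{Proposition}

\begin{proof}
We may assume $p\ge1$. Given a flag, call $(v,k)$ an \emph{arc owned by $v$} if $k>\lambda(v)$ and $L_k\subset N_v+L_{k-1}$. Its two \emph{ends} are its \emph{tail}, at the index $\lambda(v)$, and its \emph{head}, at the index $k$. From $k-1$ to $k$, the number $\dim((N_v+L_k)/L_k)$ drops by one if $L_k\subset N_v+L_{k-1}$ and is otherwise unchanged. We therefore have:
\begin{itemize}
\item[(A1)] For $k\ge\lambda(v)$, the vertex $v$ owns exactly $\dim((N_v+L_k)/L_k)$ arcs with head beyond $k$.
\item[(A2)] If $u$ is adjacent to $v$ and $\lambda(u)>\lambda(v)$, then $v$ owns an arc with head at $\lambda(u)$.
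\end{itemize}
By (A1) there are $2w$ ends in total. The number of ends at the index $k$ on the arcs of a given vertex depends only on $L_0,\dots,L_k$. So ends can be counted while the flag is being built.

\medskip\noindent\emph{Rounds.} We build the flag in rounds. A round starts from the last subspace $L\ne\R^p$ built so far, initially $L_0$, and appends further subspaces. Their indices belong to this round, and the index $0$ belongs to the first round. Let $R$ be the set of vertices whose level belongs to an earlier round. Thus $R=\emptyset$ in the first round and $R=\{v\mid x_v\in L\}$ afterwards. Let $T$ be the number of ends at the indices of the round. We will achieve
\begin{equation}\label{Goal}
T\ge(q-1)\cdot(\mbox{number of appended subspaces}),
\end{equation}
except that the first round may instead reach $\R^p$ with $T\ge p(p-1)$. Summing over the rounds then proves the proposition.

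Choose $i\notin R$ minimizing $\ell:=\dim((N_i+L)/L)$, and set
\[
K=N_i+L,\qquad B=\{v\notin R\mid x_v\in K\}.
\]
Let $e$ be the number of neighbors of $i$ in $R$. Its other neighbors, at least $\kappa-e$ in number, lie in $B$. The first round will always reach $K$, so $|R|\ge\kappa$ in every later round. The value $\ell=0$ can occur only in the first round, and then we append nothing. Assume from now on that $\ell\ge1$.

If $e\ge1$ and $e+\ell\ge q$, we are not in the first round, and we append only $L+\R x_i$. At its index there are $\ell-1$ tails of arcs owned by $i$ and, by (A2), at least $e$ heads. So \eqref{Goal} holds. We may thus assume that
\begin{equation}\label{e}
e=0\quad\mbox{or}\quad 1\le e\le d,\qquad\mbox{where }d:=q-\ell-1.
\end{equation}
Put $\tau(d)=d(d+1)/2$, which is nonnegative for every integer $d$. From $2\kappa=\binom q2+\lfloor q/2\rfloor$ we get the identity
\begin{equation}\label{Id}
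\ell(q-1)=2\kappa+\binom\ell2-\lfloor q/2\rfloor-\tau(d).
\end{equation}

\noindent\emph{The chain from $L$ to $K$.} For $v\in B$ let $\rho(v)=\dim((N_v+K)/K)$. Call $v$ \emph{inner} if $\rho(v)=0$, that is, if all its neighbors lie in $R\cup B$. The vertex $i$ is inner. We list $B$ in an order specified below, always starting with $i$. Going through the list, we enlarge the current subspace by $x_v$ whenever $x_v$ is not already in it. This gives a chain
\[
L=K_0\subset K_1\subset\dots\subset K_\ell=K,\qquad K_k=K_{k-1}+\R x_{v_k},
\]
and we append $K_1,\dots,K_\ell$. Let $c(v)$ be the number of ends of arcs owned by $v$ at the indices of the round built so far.

Let $v\in B$ and $x_v\in K_k$. By (A1) and the minimality of $\ell$, the vertex $v$ owns at least $\ell-k$ arcs. Exactly $\rho(v)$ of its arcs have their head beyond $K$. These contribute $1$ to $c(v)$ and the others contribute $2$. Hence
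\begin{equation}\label{c}
c(v)\ge\max\{\rho(v),\ \ell-k,\ 2(\ell-k)-\rho(v)\}\qquad(v\in B,\ x_v\in K_k).
\end{equation}
In particular $c(i)\ge2(\ell-1)$. By (A2), every $v\in R$ with a neighbor in $B$ has $c(v)\ge1$.

\medskip\noindent\emph{Case 1: $\ell\le2$, or the vectors of the inner vertices span at least $\ell-1$ dimensions modulo $L$.} List the inner vertices first. They contribute at least $\ell(\ell-1)$ to $T$. For $\ell\le2$ the vertex $i$ alone does so. Otherwise $v_1,\dots,v_{\ell-1}$ are inner and $c(v_k)\ge2(\ell-k)$. If this is the first round and $K=\R^p$, we have the permitted exception. If not, Lemma~\ref{Sep} provides $\kappa$ further vertices with $c(v)\ge1$. Since $\kappa\ge\ell(q-\ell)$, we obtain $T\ge\ell(\ell-1)+\kappa\ge\ell(q-1)$.

\medskip
In the remaining cases $\ell\ge3$, and the inner vertices span at most $\ell-2$ dimensions modulo $L$. As $i$ and its neighbors in $B$ span $K$ modulo $L$, one of these neighbors is not inner. Among such neighbors choose $j$ with $\theta:=\rho(j)\ge1$ as small as possible.

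\medskip\noindent\emph{Case 2: $\theta\ge3$.} List the inner vertices first, so that their vectors lie in $K_{\ell-2}$. By \eqref{c}, every neighbor of $i$ in $B$ has $c(v)\ge3$. Give credit $2(\ell-1)$ to $i$, credit $1$ to each neighbor of $i$ in $R$, and credit $3$ to each neighbor of $i$ in $B$. For $2\le k\le\ell-1$, add $\ell-k-3$ (possibly negative) to the credit of $v_k$, which differs from $i$. By \eqref{c}, no vertex has more credit than $c(v)$. Using $\kappa\ge2q-4$, we get
\[
T\ge3\kappa-2e+\binom\ell2-2\ell+5\ge2\kappa+\binom\ell2+2d+3-2e.
\]
By \eqref{Id}, $T-\ell(q-1)\ge\tau(d)+2d+3-2e$. This is positive if $1\le e\le d$, and it equals $(d+2)(d+3)/2\ge0$ if $e=0$.

\medskip\noindent\emph{Case 3: $\theta\in\{1,2\}$.} List $i$, then $j$, then the other inner vertices, then the rest. Now $x_j\in K_2$, and the vectors of the inner vertices lie in $K_{\ell-1}$. By \eqref{c}, every $v\in B$ has $c(v)\ge1$, every neighbor of $i$ in $B$ has $c(v)\ge\theta$, and $c(j)\ge2(\ell-2)-\theta$.

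Give credit $2(\ell-1)$ to $i$, credit $1$ to each neighbor of $i$ in $R$, and credit $\theta$ to each neighbor of $i$ in $B$. Add $2(\ell-2)-2\theta$ to the credit of $j$. For $3\le k\le\ell-1$, add $\ell-k-\theta$ to the credit of $v_k$, which differs from $i$ and $j$. Again no vertex has more credit than $c(v)$, and the total credit is at least
\begin{equation}\label{Credit}
\theta(\kappa-e-\ell+1)+e+\binom\ell2+2\ell-3.
\end{equation}
For $\theta=2$ this equals $2\kappa+\binom\ell2-1-e$. Since $e\le\tau(d)$ by \eqref{e}, identity \eqref{Id} gives \eqref{Goal}.

For $\theta=1$, the number \eqref{Credit} equals $\kappa+\binom{\ell+1}2-2$. We append one more subspace, $K'=K+N_j$, and set $B'=\{v\mid x_v\in K'\setminus K\}$. We claim that $T$ now exceeds the total credit by at least $\kappa$.

Suppose first that some vertex of $B'$ has all its neighbors in $R\cup B\cup B'$. Apply Lemma~\ref{Sep} to the sets $R\cup B$ and $B'$; the first of them contains all neighbors of $i$. By (A1) and (A2), we obtain $\kappa$ ends at the index of $K'$, and none of them has been counted.

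Suppose next that there is no such vertex. Then every vertex of $B'$ owns an arc. Let $v\ne i$ be a neighbor of $j$, so that $v\in R\cup B\cup B'$. As $G$ is triangle-free, $v$ is not adjacent to $i$. We check that $v$ contributes at least one end beyond its credit.
\begin{itemize}
\item If $v\in R$, it has no credit and owns an arc with head at $\lambda(j)$.
\item If $v\in B$, either it has no credit and $c(v)\ge1$, or $v=v_k$ has credit $\ell-k-1$ and $c(v)\ge\ell-k$.
\item If $v\in B'$, it has no credit and owns an arc with tail at the index of $K'$.
\end{itemize}
There are at least $\kappa-1$ such vertices $v$. In addition, $j$ owns an arc with head at the index of $K'$. This proves the claim.

Consequently $T\ge2\kappa+\binom{\ell+1}2-2$. By \eqref{Id} with $\ell+1$ in place of $\ell$,
\[
T-(\ell+1)(q-1)\ge\lfloor q/2\rfloor+\tau(d-1)-2.
\]
The right-hand side is nonnegative for $q\ge4$. For $q\le3$ it is nonnegative because $d-1\le-2$ and so $\tau(d-1)\ge1$. Thus \eqref{Goal} holds in all cases. Every round after the first enlarges $L$, so the construction terminates.
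\end{proof}

Lemma~\ref{Dim} and Proposition~\ref{Flag} together give the main result of this section.

\begin{Theorem}[Non-crossing rule on a graph]\label{NC}
Let $q\ge2$ be an integer, and let $G$ be triangle-free and $\lfloor q^2/4\rfloor$-connected. Then for every $p$,
\[
\dim\mathcal Q_p(G)\le n+m-\tfrac12\,p\,(\min\{p,q\}+1).
\]
\end{Theorem}

\begin{Remark}
Conca and Welker \cite{CW19} give sufficient conditions for sparse symmetric determinantal varieties to have the expected codimension. Their conditions involve decompositions of the zero pattern into matchings, and they do not require semidefiniteness. Corank two is studied in \cite{DK24}. Theorem~\ref{NC} concerns only semidefinite matrices, but its hypothesis is independent of $n$ and it covers all coranks. Triangle-freeness was used once, in Case~3, and we do not know whether it can be removed.
\end{Remark}

\section{Strong minima of matrix completion problems for almost every observation}

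The graph $G_\Omega$ is bipartite and hence triangle-free, so Theorem~\ref{NC} applies to it. This leads to our main theorem.

\begin{Theorem}[Generic regularity of low-rank solutions]\label{Main}
Let $q\ge2$ be an integer, let $\mu>0$, and suppose that $G_\Omega$ is $\lfloor q^2/4\rfloor$-connected. Then for Lebesgue almost every $M\in\R^\Omega$ the following holds. If a solution $X$ of \eqref{P} and its dual certificate $Y$ satisfy
\begin{equation}\label{Low}
p(Y)\le q\qquad\mbox{or}\qquad\rank X\le\tfrac12(q+1),
\end{equation}
then $X$ is regular. In particular, $X$ is strong and is the only solution.
\end{Theorem}

\begin{proof}
Let $\mathcal Y_p=\{Y\in\Img\Phi^*\mid\|Y\|\le1,\ p(Y)=p\}$ and $n=n_1+n_2$. For $Y\in\mathcal Y_p$ and a diagonal $n\times n$ matrix $D$ with positive diagonal, we have
\[
D\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}D\in\mathcal Q_p(G_\Omega).
\]
This matrix determines $D$ and $Y$. Hence Theorem~\ref{NC} yields
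\begin{equation}\label{DimY}
\dim\mathcal Y_p\le m-\tfrac12\,p\,(\min\{p,q\}+1).
\end{equation}

Let $\mathcal B_p$ be the set of all $(Y,\Phi X)$ such that $Y\in\mathcal Y_p\cap\partial\|X\|_*$, condition \eqref{Low} holds, and $(X,Y)$ is not regular. This set is semialgebraic, and $\mathcal B_0$ is empty. For $p\ge1$ we bound its fiber over $Y$, using that $X\in U\Sy^p_+V^T$ by Lemma~\ref{Face}.

Suppose $p\le q$. If $\Phi$ is not injective on $U\Sy^pV^T$, the fiber lies in a subspace of dimension less than $\frac12p(p+1)$. If it is injective, only matrices $X$ of rank less than $p$ contribute, so the fiber again has dimension less than $\frac12p(p+1)$.

Suppose $p>q$. Then $\rank X\le r:=\lfloor(q+1)/2\rfloor$, so the fiber has dimension at most $pr-\binom r2$. This is less than $\frac12p(q+1)$, because $2r<q+1$ when $q$ is even and $r\ge2$ when $q$ is odd.

In both cases \eqref{DimY} gives $\dim\mathcal B_p<m$. The map $\nabla h$ is injective with invertible derivative, so it is a $C^1$ diffeomorphism onto an open set. If the conclusion fails at $M$, then \eqref{Opt} shows that
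\begin{equation}\label{Rec}
M=b-(\nabla h)^{-1}(-\mu\Phi Y)\qquad\mbox{for some $p$ and some }(Y,b)\in\mathcal B_p.
\end{equation}
The right-hand side is a $C^1$ function of $(Y,b)$ on an open domain. Hence these $M$ form a null set.
\end{proof}

\begin{Corollary}[Connectivity conditions for strong minima]\label{Cor}
Let $r\ge2$. For almost every $M$, the following statements hold for problem \eqref{P}.
\begin{itemize}
\item[\rm(i)] If $G_\Omega$ is $\lfloor r^2/4\rfloor$-connected, every solution of rank at most $r$ that satisfies the Nondegeneracy Condition also satisfies Strict Restricted Injectivity, and so is strong and unique.
\item[\rm(ii)] If $G_\Omega$ is $r(r-1)$-connected, every solution of rank at most $r$ satisfies both conditions, and so is strong and unique.
\item[\rm(iii)] If $G_\Omega$ is connected, the conclusion of {\rm(ii)} holds for solutions of rank at most one.
\end{itemize}
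\end{Corollary}

\begin{proof}
Apply Theorem~\ref{Main} with $q=r$, $q=2r-1$ and $q=2$, respectively. In (i) we have $p(Y)=\rank X\le r$ by Lemma~\ref{Face}. In (ii) we have $\lfloor(2r-1)^2/4\rfloor=r(r-1)$.
\end{proof}

\begin{Remark}[The regularization path]
For problem \eqref{LS}, formula \eqref{Rec} reads $M=b+\mu\Phi Y$. The exceptional pairs $(M,\mu)$ therefore lie in a semialgebraic set of dimension at most $m$. So for almost every $M$, the conclusions above hold simultaneously for all but finitely many $\mu>0$.
\end{Remark}

\begin{Example}[The null set cannot be removed]
Let $\Omega$ contain all entries except $(1,2)$ and $(2,1)$. The connectivity of $G_\Omega$ tends to infinity with $\min\{n_1,n_2\}$. Let $M_{11}=M_{22}=1+\mu$, and let all other observed entries be zero. For $|t|\le1$, the matrix with leading block $\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ and zeros elsewhere solves \eqref{LS}. Its dual certificate has leading block $I_2$ and zeros elsewhere. Hence no degree of connectivity gives uniqueness for every $M$.
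\end{Example}

\section{Tightness of the connectivity thresholds}

In this section we consider problem \eqref{LS} on patterns made of fully observed diagonal blocks and a few further entries.

Fix positive integers $\ell_1,\dots,\ell_t$ with sum $p$, where $t\ge2$. A \emph{label} of block $a$ is a pair $(a,\alpha)$ with $1\le\alpha\le\ell_a$. Fix a set $\mathcal C$ of unordered pairs of labels from different blocks, called \emph{links}, and put $s=|\mathcal C|+1$. Rows and columns are both indexed by the pairs $(\xi,k)$, where $\xi$ is a label and $1\le k\le s$. The pattern $\Omega$ consists of
\begin{itemize}
\item all entries whose row and column labels belong to the same block;
\item for the $k$th link $\{\xi,\eta\}$, the single \emph{link entry} in row $(\xi,k)$ and column $(\eta,k)$.
\end{itemize}

The links define a multigraph on the $t$ blocks. If it is $\kappa$-edge-connected, then $G_\Omega$ is $\kappa$-connected. Indeed, $\kappa<s$, so each block stays connected when fewer than $\kappa$ vertices are deleted. The link entries form a matching, so fewer than $\kappa$ of them are lost.

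Let $U_0\in\R^{ps\times p}$ have the entry $s^{-1/2}$ in row $(\xi,k)$ and column $\xi$ for all $\xi,k$, and zeros elsewhere. It is block diagonal with orthonormal columns. Set
\[
M_0=(1+\mu)\,\Phi(U_0U_0^T).
\]
For $M$ near $M_0$, the $a$th diagonal block $M_a$ has $\ell_a$ singular values greater than $\mu$, and the others are less than $\mu$. Obtain $X_a$ from $M_a$ by replacing each singular value $\sigma$ by $\max\{\sigma-\mu,0\}$, and put $Y_a=(M_a-X_a)/\mu$. The block diagonal matrix $Y$ with blocks $Y_a$ is supported on $\Omega$ and satisfies $\|Y\|=1$ and $p(Y)=p$.

Because of the gap in the singular values, the matrices $U,V$ of Lemma~\ref{Face} can be chosen block diagonal and continuous in $M$, with $U=V=U_0$ at $M_0$. Then $X_a=U_aS_aV_a^T$, where $S_a$ is positive definite, continuous in $M$, and equal to $I$ at $M_0$. Consider the following linear system for $S\in\Sy^p$:
\begin{equation}\label{Sys}
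S_{aa}=S_a\quad(1\le a\le t),\qquad (USV^T)_{ij}=M_{ij}\quad\mbox{for every link entry }(i,j),
\end{equation}
where $S_{ab}$ denotes a block of $S$.

\begin{Lemma}[Solutions for block patterns]\label{Block}
For all $M$ near $M_0$, every positive semidefinite solution $S$ of \eqref{Sys} gives a solution $USV^T$ of \eqref{LS} with dual certificate $Y$. If some pair of labels from different blocks is not a link, then \eqref{Sys} has infinitely many positive definite solutions.
\end{Lemma}

\begin{proof}
For $X=USV^T$, system \eqref{Sys} gives $\Phi^*(M-\Phi X)=\mu Y$. So the first assertion follows from \eqref{Opt} and Lemma~\ref{Face}.

At $M_0$, the link entry of $USV^T$ for the link $\{\xi,\eta\}$ equals $S_{\xi\eta}/s$. Thus \eqref{Sys} prescribes distinct coordinates of $S\in\Sy^p$. Its linear map is therefore surjective, and $S=I$ is a solution. Both surjectivity and the existence of a solution near $I$ persist for $M$ near $M_0$. Under the last hypothesis there are fewer equations than unknowns, so this solution is not isolated.
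\end{proof}

\begin{Theorem}[Optimality of both thresholds]\label{Tight}
Let $r\ge2$ and $\mu>0$.
\begin{itemize}
\item[\rm(i)] There are a pattern with $(\lfloor r^2/4\rfloor-1)$-connected graph and a nonempty open set of observations for which \eqref{LS} has infinitely many solutions of rank $r$ satisfying the Nondegeneracy Condition.
\item[\rm(ii)] There are a pattern with $(r(r-1)-1)$-connected graph and a nonempty open set of observations for which \eqref{LS} has infinitely many solutions, at least one of which has rank $r$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Take $t=2$, $\ell_1=\lfloor r/2\rfloor$ and $\ell_2=\lceil r/2\rceil$. Let the links be all but one of the $\ell_1\ell_2=\lfloor r^2/4\rfloor$ possible pairs. The graph has the required connectivity. Lemma~\ref{Block} gives infinitely many solutions of rank $r=p(Y)$.

(ii) Take $t=r(r-1)$ and $\ell_a=r$ for all $a$. As $t$ is even, the complete graph on the $t$ blocks splits into $t/2=\binom r2$ Hamiltonian paths. These are Walecki's paths $k,k+1,k-1,k+2,k-2,\dots$ modulo $t$, for $0\le k<t/2$. Name them $H_{\alpha\beta}$, where $1\le\alpha<\beta\le r$. For each edge $\{a,b\}$ of $H_{\alpha\beta}$ with $a<b$, take the link $\{(a,\alpha),(b,\beta)\}$. Any two blocks are then joined by exactly one link. So $G_\Omega$ is $(t-1)$-connected, and Lemma~\ref{Block} gives infinitely many solutions.

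To find one of rank $r$, take skew-symmetric $r\times r$ matrices $A_1,\dots,A_t$ and set
\[
S_{ab}=S_a^{1/2}\exp(-A_a)\exp(A_b)\,S_b^{1/2}.
\]
Then $S=Z^TZ$ for $Z=\big(\exp(A_1)S_1^{1/2}\ \cdots\ \exp(A_t)S_t^{1/2}\big)$. Hence $S$ is positive semidefinite of rank $r$, and $S_{aa}=S_a$.

At $M=M_0$ and $A=0$ all blocks of $S$ equal $I$. Since $\alpha\neq\beta$ in every link, the link entries of $USV^T$ vanish, as do those of $M_0$. At this point the derivative of the link entries with respect to $A$ is
\[
A\longmapsto\Big(s^{-1}\big((A_b)_{\alpha\beta}-(A_a)_{\alpha\beta}\big)\Big)_{\alpha<\beta,\ \{a,b\}\in H_{\alpha\beta}}.
\]
It is surjective, because the entries $(A_a)_{\alpha\beta}$ with $\alpha<\beta$ are independent variables and each $H_{\alpha\beta}$ is a tree. The link entries and their derivatives in $A$ are jointly continuous in $(A,M)$. By the implicit function theorem, for every $M$ near $M_0$ some $A$ makes $S$ solve \eqref{Sys}. Lemma~\ref{Block} completes the proof.
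\end{proof}

\begin{Remark}
The pattern in (ii) is a bipartite version of the nonrigid graphs of Lov\'asz and Yemini \cite{LY82}. The use of $\binom r2$ disjoint spanning trees is borrowed from the theory of body-bar frameworks \cite{T84}. The thresholds are optimal over all patterns of a given connectivity; a particular pattern of lower connectivity may still satisfy the conclusions of Corollary~\ref{Cor}.
\end{Remark}

\end{document}
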